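# Estimating the split spectrum from finite sequences: the cost of Hadamard conjugation under a known distribution of site rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hadamard conjugation converts the probabilities of site patterns on $n$ species into a weight for every split. We determine, up to a constant factor in the exponent, how many sites are needed to estimate all these weights within a small error $\varepsilon$. The weights may be arbitrary non-negative numbers. We assume the symmetric 2-color model or the extended Kimura 3ST model, i.i.d. sites with a known distribution of rates, and species that can be connected by pairs at distance at most a fixed $D$. The answer is a single formula in the moment generating function of the rates. For fixed $\varepsilon$ it gives $\exp(\Theta(\sqrt n))$ sites for equal rates, $\exp(\Theta(n^{1/3}))$ for inverse Gaussian rates, and polynomially many for gamma rates. One algorithm attains these bounds in both sequence length and running time. If the non-zero weights are also at least a fixed $f$, then $O(\log n)$ sites and polynomial time suffice to recover any split network. For equal rates the optimal dependence on $D$ is then $\exp(\Theta(D\log D))$.

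## 1 Introduction

A basic question about aligned sequences is this: once multiple substitutions have been allowed for, how much support do the data give to each split of the species? For the simplest group-based models, the Hadamard conjugation of Hendy and Penny [9] gives an exact answer in terms of pattern probabilities. It requires no tree as input, and it measures conflicting splits as well as compatible ones. Steel, Hendy and Penny [18] survey this theory, including its extension to variable rates across sites. They close by pointing out that the formulae relate probabilities, so that sampling error remains to be accounted for.

When the splits form a tree, the required sequence length has been studied extensively, beginning with Erdős, Steel, Székely and Warnow [6]. Roch and Wang [17] extended the underlying distance methods to circular split networks. But pairwise distances cannot determine the $2^{n-1}-1$ entries of a general spectrum, and applying the conjugation directly can take time and sequence length exponential in $n$. Blume-Kohout and Young [1] meet the same two obstacles when using this transformation in quantum error correction. We know of no earlier subexponential upper bound, or superpolynomial lower bound, for a general spectrum with bounded distances.

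In section 2 we prove upper and lower bounds that match up to a constant factor in the exponent, for every known distribution of rates and every fixed bound $D$ in assumption (A2) below. The cost is governed by the supply of slowly evolving sites.

Section 3 gives two applications: (1) we characterise the rate distributions for which polynomially many sites suffice, and (2) we reconstruct arbitrary split networks whose edges have a minimum length, and show that they can require substantially longer sequences than trees.

### 1.1 General Formulation

**Generating patterns** Let $S$ be a set of $n\ge2$ species, fix $r\in S$, and put $S'=S-\{r\}$. A split is identified with its side $\alpha\subseteq S'$, $\alpha\neq\emptyset$. A *spectrum* $q$ assigns a weight $q_\alpha\ge0$ to each split, and $q_\emptyset$ is minus the total weight.

To generate a site, draw a rate $\lambda\ge0$ and give all species the same one of two colors. Then, independently for each $\alpha$, switch the colors of the species in $\alpha$ a Poisson($\lambda q_\alpha$) number of times. The resulting *pattern* $Z$ is the set of species whose color differs from that of $r$. If the splits of positive weight form a tree, this is the Neyman model. In general it is the extension of that model to split networks (see Bryant [3]).

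Let $\mu(x)=\mathbb E\,e^{x\lambda}$ for $x\le0$, and let $H=[(-1)^{|\alpha\cap\beta|}]$. The vector $s$ of pattern probabilities satisfies
$$s=H^{-1}\mu(Hq),\qquad q=H^{-1}\mu^{-1}(Hs),\tag{1}$$
with $\mu$ applied componentwise. For trees this is the 2-color form of [18, Theorem 9], and in general it follows from equation (3) below.

The distance $\delta_{ij}$ is the total weight of the splits separating $i$ and $j$. We assume:

**(A1)** The sites are i.i.d., and the distribution of $\lambda$ is known and has mean 1.

**(A2)** The graph on $S$ that joins $i$ and $j$ whenever $\delta_{ij}\le D$ is connected.

Some bound on distances is needed even for two species, because of saturation. Condition (A2), called hoppability in [17], allows most pairs to be far apart. In a phylogenetic tree every vertex is within $\log_2 n$ edges of a leaf, so a tree with bounded edge lengths satisfies (A2) with $D=O(\log n)$.

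**Inversion from a sample** Substituting observed frequencies $\hat s$ into (1) fails for large $n$. Suppose that $\lambda=1$ and $q_{\{i\}}\ge f$ for all $i\in S'$. A site is then constant with probability at most $((1+e^{-2f})/2)^{n-1}$. If no constant site is observed, the entries of $H\hat s$ sum to zero. One of them equals 1, so another is negative and has no logarithm. We therefore allow any method, and pose the following problem.

- **Spectrum estimation problem:** Given $k$ sites, find $\hat q$ with $|\hat q_\alpha-q_\alpha|\le\varepsilon$ for every split $\alpha$.

Only the non-zero entries of $\hat q$ need be listed. Let $k(n,\varepsilon)$ be the least $k$ for which some method succeeds with probability at least $2/3$ for every $q$ satisfying (A2).

Our lower bounds use a standard fact about the total variation distance $d_{TV}$. If $k$ sites suffice to distinguish pattern distributions $s^+$ and $s^-$, with probability at least $2/3$ under each, then
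$$k\,d_{TV}(s^+,s^-)\ge 1/3.\tag{2}$$

### 1.2 A Split as a Binary Word

For $B\subseteq S$ of even size, put $\chi_B(\alpha)=(-1)^{|\alpha\cap B|}$ and $\rho_B=\sum_{\alpha\ne\emptyset}q_\alpha(1-\chi_B(\alpha))$. On a tree, $\rho_B$ is twice the length of the pathset with ends $B$. In all cases $\rho_{\{i,j\}}=2\delta_{ij}$. Independence of the Poisson counts gives
$$\mathbb E\,\chi_B(Z)=\mu(-\rho_B).\tag{3}$$
The difficulty of solving (3) for $\rho_B$ is measured by
$$\Psi(x)=-\ln\mu'(-x)=-\ln\mathbb E[\lambda e^{-\lambda x}],\qquad x\ge0.$$
Since $e^{-\Psi}$ is the Laplace transform of a probability measure, $\Psi$ is increasing and concave, with $\Psi(0)=0$. In particular it is subadditive, and
$$\Psi(cx)\le c\Psi(x)\ \ (c\ge1),\qquad \Psi(cx)\ge c\Psi(x)\ \ (0\le c\le1),\qquad \Psi(x)\ge1+\ln x.\tag{4}$$
The last inequality holds because $\lambda e^{-\lambda x}\le 1/(ex)$.

Both of our algorithms begin with the same two steps. Fix an integer $h\ge1$ and put $R=4Dh$.

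- **Step 1.** Whenever $\rho_B$ is needed, estimate it by the number $\hat\rho_B\in[0,R]$ for which $\mu(-\hat\rho_B)$ is closest to the sample mean of $\chi_B(Z)$.
- **Step 2.** Find a minimum spanning tree on the vertex set $S$ for the weights $\hat\rho_{\{i,j\}}$. Call its edges *links*, and number them $1,\dots,N$, where $N=n-1$.

Encode $\alpha$ by the word $y\in\{0,1\}^N$ in which $y_u=1$ exactly when $\alpha$ separates the ends of link $u$. This is a bijection between splits and non-zero words.

For a set $\beta$ of links, let $\chi_\beta(y)=(-1)^{\sum_{u\in\beta}y_u}$. This equals $\chi_B(\alpha)$, where $B$ consists of the species lying on an odd number of links in $\beta$. Note that $|B|\le2|\beta|$. We write $\rho_\beta$ and $\hat\rho_\beta$ for $\rho_B$ and $\hat\rho_B$.

**Lemma 1** *Let $0<\gamma<D$ and*
$$k\ge 2\gamma^{-2}e^{2\Psi(4Dh)}\ln(12n^{2h+1}).\tag{5}$$
*With probability at least $1-1/(6n)$, both of the following hold:*

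*(i) $\sum_y q_y\,y_u\le2D$ for every link $u$;*

*(ii) $|\hat\rho_\beta-\rho_\beta|\le\gamma$ whenever $|\beta|\le h$.*

**Proof** There are at most $n^{2h}$ non-empty sets $B$ of size at most $2h$. By Hoeffding's inequality, with the stated probability all their sample means are within $\gamma e^{-\Psi(R)}$ of the values (3). On $[0,R]$ the slope of $\mu(-x)$ has absolute value at least $e^{-\Psi(R)}$. Hence
$$|\hat\rho_B-\min(\rho_B,R)|\le\gamma\qquad\text{for all even }B\text{ with }|B|\le2h.$$

By (A2), some spanning tree has all its estimated weights at most $2D+\gamma$. A minimum spanning tree minimises the largest weight, so every link $\{i,j\}$ satisfies
$$\min(\rho_{\{i,j\}},R)\le2D+2\gamma<4D\le R.$$
This gives (i). It follows that $\rho_\beta\le4D|\beta|\le R$ for $|\beta|\le h$, which gives (ii). □

If $p=\sum_\beta c_\beta\chi_\beta$ satisfies $p(0)=0$, then $\sum_\beta c_\beta=0$, and so
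$$\sum_{y\ne0}q_y\,p(y)=-\sum_\beta c_\beta\rho_\beta.\tag{6}$$
When only sets with $|\beta|\le h$ occur, Lemma 1 estimates this sum within $\gamma\sum|c_\beta|$.

For a non-zero word $a$ of length at most $N$, let $q[a]$ be the total weight of the splits whose words begin with $a$. We will choose $p$ so that (6) is close to $q[a]$.

## 2 Spectra and their Estimation

### 2.1 The general case

Write $\ell=\ln(1/\varepsilon)$, and define
$$\Phi=\Phi(n,\varepsilon)=\min_{t\in\{1,\dots,n\}}\left\{\frac{n\ell}{t}+\Psi(t)\right\}.\tag{7}$$
For $\ell\ge1$, equation (4) shows that $\Phi\ge\max(\ell,\ln n)$.

**Theorem 1** *Fix $D>0$ and the distribution of rates, and assume (A1) and (A2). There are positive constants $c,C,\varepsilon_0$, depending only on $D$ and this distribution, such that for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$e^{c\Phi}\le k(n,\varepsilon)\le e^{C\Phi}.$$

*(1) The upper bound is attained by a randomised algorithm that runs in time $e^{C\Phi}$.*

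*(2) The lower bound holds even if only one prescribed entry of $q$ is wanted and all pairwise distances are at most $D$.*

In running times, an arithmetic operation, a random draw, or an evaluation of $\mu$, $\mu'$ or $\mu^{-1}$ counts as one step. Throughout section 2, implied constants may depend on $D$ and the rate distribution, and $\varepsilon$ is small in terms of these.

The two terms in (7) have a simple meaning. Estimating $\rho_B$ for sets of about $t$ species amplifies sampling error by $e^{O(\Psi(t))}$. Isolating one split using only such sets amplifies it again, by $e^{O(n\ell/t)}$. Formula (1) corresponds to $t=n$. The theorem says that no method improves on the best choice of $t$ by more than a constant factor in the exponent.

The closest result known to us concerns *population recovery*, in which a distribution on binary words is observed after independent errors in its letters. For fixed noise and small fixed error, that problem needs $\exp(\Theta(n^{1/3}))$ samples, as shown by De, O'Donnell and Servedio [5] and by Polyanskiy, Suresh and Wu [15]. In our problem the noise is generated by the unknown spectrum itself and can affect many species together. For equal rates this raises the exponent from $1/3$ to $1/2$.

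### 2.2 An estimation procedure

We first need a polynomial that nearly isolates one word. Such polynomials originate in approximate inclusion-exclusion [13], [10] (see also [4]), and the trade-off between their degree and their coefficients appears in [2]. We include a short proof of the form we use.

**Lemma 2** *For integers $1\le b\le M$ there is a polynomial $P$ with $P(1)=1$ and*
$$|P(1-w/M)|\le e^{-b}\qquad(w=1,\dots,M).$$
*Its degree is at most $4\sqrt{Mb}$, and the absolute values of its coefficients sum to at most $e^{13\sqrt{Mb}}$.*

**Proof** Let $g=\lceil e\sqrt{M/b}\,\rceil$, so that $gb\le4\sqrt{Mb}$. With $T_j$ the Chebyshev polynomials and $z=\cos^2(\phi/2)$, the normalised Fejér kernel is
$$F(z)=\frac1g\sum_{|j|<g}\Big(1-\frac{|j|}g\Big)T_{|j|}(2z-1)=\frac{\sin^2(g\phi/2)}{g^2\sin^2(\phi/2)}.$$
Thus $F(1)=1$, and $0\le F(z)\le1/(g^2(1-z))$ on $[0,1)$. Put
$$P(z)=F(z)^b\prod_{j=1}^b\Big(1-\frac{M(1-z)}j\Big).$$
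Its degree is at most $gb$. At $z=1-w/M$ it vanishes for $1\le w\le b$. For $w>b$ its absolute value is at most
$$\Big(\frac M{g^2w}\Big)^b\binom{w-1}b\le\Big(\frac b{e^2w}\Big)^b\Big(\frac{ew}b\Big)^b=e^{-b}.$$

The sum of the absolute values of the coefficients is submultiplicative. The Chebyshev recurrence bounds it by $7^j$ for $T_j(2z-1)$, and hence by $7^g$ for the convex combination $F$. For the product of linear factors it is at most
$$(2M)^b/b!\le(2eM/b)^b\le g^{2b}\le3^{gb}.$$
For $P$ it is therefore at most $21^{gb}\le e^{13\sqrt{Mb}}$. □

**Proof of Theorem 1(1)** Let $t$ attain the minimum in (7), and set
$$b=\lceil\ln(24D/\varepsilon)\rceil,\qquad M=\lceil bn^2/t^2\rceil,\qquad h=1+\lfloor4\sqrt{Mb}\rfloor\lceil n/M\rceil.$$
Take $P$ from Lemma 2. Let $W\ge1$ be the sum of the absolute values of its coefficients, and put $\gamma=\varepsilon/(12W)$.

For small $\varepsilon$ we have $1\le b\le2\ell$. Therefore $\sqrt{Mb}\le3n\ell/t\le3\Phi$ and $h\le1+4t+12\Phi$. By (4) and subadditivity,
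$$\Psi(4Dh)=O(\Psi(t)+\Phi)=O(\Phi).$$
Each of $W$, $n$ and $1/\varepsilon$ is at most $e^{O(\Phi)}$, so (5) holds for some $k=e^{O(\Phi)}$. Carry out Steps 1 and 2, and assume the conclusions of Lemma 1.

Let $a$ be a non-zero word of length $j$. Divide the first $j$ links into $M$ blocks, possibly empty, each of size at most $\lceil n/M\rceil$. Let $z_a(y)$ be the fraction of blocks on which $y$ agrees with $a$. Choose $u$ with $a_u=1$, and put
$$p_a(y)=y_u\,P(z_a(y)).$$
This equals 1 if $y$ begins with $a$. Otherwise its absolute value is at most $y_ue^{-b}$. By Lemma 1(i),
$$\Big|\sum_{y\neq0} q_y\,p_a(y)-q[a]\Big|\le2De^{-b}\le\varepsilon/12.\tag{8}$$

We evaluate this sum by sampling. If $\beta$ is a uniform random subset of a uniform random block, then $z_a(y)=\mathbb E[\chi_\beta(a)\chi_\beta(y)]$. Powers of $z_a$ are obtained from independent copies of $\beta$, and $y_u=(1-\chi_{\{u\}}(y))/2$. Choose a monomial of $P$ with probability proportional to the absolute value of its coefficient, and expand it in this way. The result is a random sign $\sigma$ and a random set $\beta$, with $|\beta|\le h$, such that
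$$p_a=W\,\mathbb E[\sigma\chi_\beta].$$

By (6) and Lemma 1(ii), the number $-W\,\mathbb E[\sigma\hat\rho_\beta]$ is within $\varepsilon/12$ of the sum in (8). The quantity $W\sigma\hat\rho_\beta$ is bounded in absolute value by $WR$. By Hoeffding's inequality, an average of $O((WR/\varepsilon)^2\ln(2/\xi))$ draws therefore adds an error of at most $\varepsilon/12$, except with probability $\xi$. In total we obtain $q[a]$ within $\varepsilon/4$.

It remains to locate the splits of large weight. We use the prefix search of Goldreich and Levin [8] and Kushilevitz and Mansour [11].

- **Step 3.** Start with an empty list $\mathcal L_0$. For $j=1,\dots,N$, estimate $q[a]$ for the word $0\cdots01$ of length $j$ and for both one-letter extensions of each word in $\mathcal L_{j-1}$. Let $\mathcal L_j$ consist of the words whose estimate is at least $\varepsilon/2$.
- **Step 4.** Report the estimates on $\mathcal L_N$, and zero for all other splits.

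Suppose that all estimates are within $\varepsilon/4$. Every non-zero prefix of a split of weight at least $3\varepsilon/4$ is then retained, so the output has error at most $\varepsilon$.

Every retained word has $q[a]\ge\varepsilon/4$, and the total weight is at most $2DN$. Hence $|\mathcal L_j|\le8DN/\varepsilon$, and we stop if a list exceeds this size. At most $Q=N(1+16DN/\varepsilon)$ estimates are made. With $\xi=1/(6Q)$, the overall failure probability is at most $1/(6n)+1/6<1/3$, and the time is $e^{O(\Phi)}$. □

### 2.3 Two spectra that are hard to distinguish

Choose a species $o\in S'$ and let $U=S'-\{o\}$. For $\tau\ge0$, let $\Pi_\tau$ be the law of a random subset of $U$ that contains each species independently with probability $(1-e^{-2\tau})/2\le\tau$. Under symmetric difference,
$$\Pi_\tau*\Pi_{\tau'}=\Pi_{\tau+\tau'}.\tag{9}$$
Write $\pi(\tau)=\Pi_\tau(\emptyset)$.

We first find two distributions of $\tau$ that share many moments but give different averages of $\pi$. The use of polynomial approximation for this purpose is a familiar device in statistics [12]. We then hide their difference behind a background of other splits, whose contribution to pairwise distances stays bounded.

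**Lemma 3** *Let $n\ge4$, $0<\eta\le1/9$ and $v=\ln(1/\eta)\le n/8$. Let $K\ge v$ be an integer, and put $L=144K^2/(nv)$. There are probability measures $\omega^+,\omega^-$ on $[0,L]$ whose moments of order less than $K$ agree, and for which*
$$\int\pi\,d\omega^+-\int\pi\,d\omega^->2\eta.$$

**Proof** Put $\tau_0=4v/n\le1/2$. For $\tau\ge\tau_0$ we have $\pi(\tau)\le e^{-(n-2)\tau_0/2}\le\eta$. Suppose that a polynomial $P$ of degree less than $K$ is within $\eta$ of $\pi$ on $[0,L]$. Then $P(0)\ge1-\eta$, while $|P|\le2\eta$ on $[\tau_0,L]$.

A polynomial of degree at most $K$ that is bounded by 1 on $[-1,1]$ is bounded by $(|y|+\sqrt{y^2-1})^K$ at each real $y$ outside that interval (Chebyshev's inequality; see [16]). Rescale this to $[\tau_0,L]$, and write $x=\sqrt{\tau_0/L}=v/(6K)\le1/6$. We obtain
$$1-\eta\le2\eta\Big(\frac{1+x}{1-x}\Big)^K\le2\eta e^{3xK}=2\sqrt\eta,$$
which is false for $\eta\le1/9$.

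Thus the uniform distance from $\pi$ to these polynomials exceeds $\eta$. By the Hahn–Banach and Riesz theorems, some signed measure of norm 1 annihilates them and gives $\pi$ an integral greater than $\eta$. It annihilates constants, so its positive and negative parts each have mass $1/2$. Doubling these parts gives $\omega^+$ and $\omega^-$. □

**Lemma 4** *Let $\omega^\pm$ be as in Lemma 3, and let $G$ be the exponential distribution with rate $\theta=K/(2e^2L)$. For every integer $J\ge K$,*
$$d_{TV}(\omega^+*G^{*J},\ \omega^-*G^{*J})\le e^{-K}.$$

**Proof** Let $\omega=\omega^+-\omega^-$, and put
$$V(x)=\frac1{(K-1)!}\int(x-\tau)_+^{K-1}\,d\omega(\tau).$$
The moment conditions make $V$ vanish outside $[0,L]$, and $\int|V|\le2L^K/K!$.

In the sense of distributions, $V^{(K)}=\omega$ and $G'=\theta(\mathbf 1_0-G)$, where $\mathbf 1_0$ is the unit mass at 0. Hence $\omega*G^{*K}=V*(G')^{*K}$ has norm at most
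$$2(2\theta L)^K/K!\le2(2e\theta L/K)^K=2e^{-K}.$$
Further convolution with $G$ cannot increase the norm, and $d_{TV}$ is half the norm. □

**Proof of Theorem 1(2)** Put
$$\kappa=D/4,\qquad\eta=\varepsilon/\kappa,\qquad c_1=\min(1,10^{-5}D),\qquad K=\lfloor c_1\Phi/4\rfloor.$$
For small $\varepsilon$, the number $v=\ln(1/\eta)$ lies between $\ell/2$ and $2\ell$.

Suppose first that $K<2\ell$ or $n<16\ell$. Then $\Phi=O(\ell)$; in the second case this follows from $\Phi\le\ell+n\Psi(1)$. Compare the zero spectrum with the spectrum whose only positive entry is $q_{\{o\}}=3\varepsilon$. Their pattern distributions are within $3\varepsilon$ in total variation. By (2), $k\ge1/(9\varepsilon)\ge e^{\ell/2}$, as required.

We may now assume that $K\ge2\ell$ and $n\ge16\ell$, so that Lemmas 3 and 4 apply. For $\alpha\subseteq U$ define
$$q^\pm_\alpha=\kappa\theta\int\Pi_\tau(\alpha)\,dG(\tau)\quad(\alpha\ne\emptyset),\qquad q^\pm_{\alpha\cup\{o\}}=\kappa\int\Pi_\tau(\alpha)\,d\omega^\pm(\tau).$$
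Since $G$ has mean $1/\theta$, every species is within $2\kappa$ of $r$. All pairwise distances are therefore at most $D$. By Lemma 3, $q^+_{\{o\}}-q^-_{\{o\}}>2\varepsilon$, so an estimate of this entry within $\varepsilon$ distinguishes the two spectra.

A site of rate $\lambda$ can be generated as follows. Draw independent Poisson variables $I$ and $J$ with means $\lambda\kappa$ and $\lambda\kappa\theta$. Let $\tau$ be the sum of $I$ draws from $\omega^\pm$ and $J$ draws from $G$. By (9), the pattern on $U$ then has law $\Pi_\tau$, and $o$ is switched exactly when $I$ is odd.

Condition on $I$ and $J$, and replace the $I$ draws from $\omega^+$ by draws from $\omega^-$ one at a time. If $J\ge K$, Lemma 4 bounds the total variation distance by $Ie^{-K}$. Otherwise we bound it by $I$. Also
$$\mathbb P(J<K\mid\lambda)\le2^K\,\mathbb E[2^{-J}\mid\lambda]=2^Ke^{-\lambda\kappa\theta/2}.$$
Averaging, and using $\mathbb E[I\mid\lambda]=\lambda\kappa$, gives
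$$d_{TV}(s^+,s^-)\le\kappa\left(e^{-K}+2^Ke^{-\Psi(\kappa\theta/2)}\right).\tag{10}$$

We claim that $\Psi(\kappa\theta/2)\ge2K$. For small $\varepsilon$ we have $K\le(n\ell+\Psi(1))/4\le n\ell$. Thus $t=\lceil n\ell/K\rceil$ satisfies $1\le t\le n$ and $t\le2n\ell/K$. By (7), $\Psi(t)\ge\Phi-K\ge3\Phi/4$. Moreover
$$\frac{\kappa\theta}2=\frac D8\cdot\frac{nv}{288e^2K}\ge\frac{Dt}{9216e^2}\ge c_1t.$$
By (4), $\Psi(\kappa\theta/2)\ge3c_1\Phi/4\ge2K$, which proves the claim.

The right side of (10) is therefore at most $2\kappa e^{-K}$. By (2), for small $\varepsilon$,
$$k\ge e^K/(6\kappa)\ge e^{K/2}\ge e^{c_1\Phi/16}.\qquad\square$$

**Remark** Adding the same spectrum to $q^+$ and $q^-$ cannot increase $d_{TV}(s^+,s^-)$. The lower bound therefore persists near any given tree. Pairwise distances may be required to exceed those of the tree by at most any fixed $D'>0$, and the constants then depend on $D'$.

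### 2.4 An extension: four colors

In the extended Kimura 3ST model [18, section 2.2.3] the colors form the group $C_2\times C_2$, and patterns are pairs $(\alpha,\alpha')$ of subsets of $S'$. Allow any non-negative weight on each pair other than $(\emptyset,\emptyset)$. Let $\delta_{ij}$ be the total weight of the pairs in which some component separates $i$ and $j$.

Theorem 1 holds in this setting too. Each component is a 2-color model satisfying (A2), so Step 2 can be applied to each separately. A pair then becomes a word of length $2(n-1)$. Equation (3) holds for products of characters of the two components, and the union bound in Lemma 1 runs over at most $(2n)^{2h}$ such products. Section 2.2 therefore applies with $2n$ in place of $n$. For the lower bound, use spectra with a single substitution type.

## 3 Applications

### 3.1 Which rate distributions allow polynomial sequence length?

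Hadamard conjugation has been used with several rate distributions, including the gamma and the inverse Gaussian [19]. Formula (1) treats them all alike, but their sampling costs are very different.

**Theorem 2** *Assume the hypotheses of Theorem 1.*

*(1) Up to constant factors depending on $D$ and the rate distribution, $\ln k(n,\varepsilon)$ is as follows.*

| Distribution of rates | $\ln k(n,\varepsilon)$ |
|---|---|
| Equal rates or finitely many rate classes, with or without invariant sites | $\sqrt{n\ell}+\ell$ |
| Inverse Gaussian | $(n\ell)^{1/3}+\ell$ |
| Lognormal | $(\ln n)^2+\ell$ |
| Gamma | $\ln n+\ell$ |

*(2) For fixed $\varepsilon\le\varepsilon_0$, the length $k(n,\varepsilon)$ is bounded by a polynomial in $n$ if and only if $\Psi(x)=O(\ln x)$ as $x\to\infty$. In that case the running time is also polynomial.*

**Proof** (1) We find the order of $\Psi(x)$ for large $x$. With finitely many classes it is $x$. For shape parameter $\nu$, the inverse Gaussian has
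$$\mu(-x)=\exp\big(\nu-\nu\sqrt{1+2x/\nu}\,\big),$$
which gives order $\sqrt x$. The gamma distribution has $\Psi(x)=(\nu+1)\ln(1+x/\nu)$.

For the lognormal, $e^{-\Psi(x)}=\mathbb E\,e^{-x\Lambda}$ with $\Lambda$ again lognormal. This lies between $e^{-1}\mathbb P(\Lambda\le1/x)$ and $\mathbb P(\Lambda\le x^{-1/2})+e^{-\sqrt x}$, which gives order $(\ln x)^2$.

The first two rows follow by balancing the terms in (7), subject to $t\le n$. For the last two, $t=n$ gives the upper bound. The lower bound follows from $\Phi\ge\ell$ and $\Phi\ge\min(\sqrt n,\Psi(\sqrt n))$.

(2) This follows from
$$\min(\sqrt n,\Psi(\sqrt n))\le\Phi\le\ell+\Psi(n).\qquad\square$$

In particular, the gamma distribution has polynomial cost, while none of its discretisations into a fixed finite number of classes does. For four species, Martyn and Steel [14] observed the related fact that rate variation can soften the effect of long edges.

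### 3.2 Split networks with a minimum edge length

The spectra of section 2.3 contain very many splits of tiny weight. We now exclude these, as is usual for trees, by assuming:

**(A3)** Every split has weight zero or weight at least $f$.

No compatibility or circularity condition is imposed. In this section the dependence on $D$ is explicit.

**Theorem 3** *Assume the 2-color model and (A1)–(A3), with $0<f\le D/2$. Put $m=\lceil4D/f\rceil$, $h=1+\lceil\log_2m\rceil$ and $W=m^h$.*

*(1) Let $0<\varepsilon\le f/3$ and*
$$k\ge2(W/\varepsilon)^2\,e^{2\Psi(4Dh)}\ln(12n^{2h+1}).$$
*With probability at least $1-1/(6n)$, one can find exactly the splits of positive weight, and their weights within $\varepsilon$, in time polynomial in $n$, $k$ and $W$.*

*(2) Let $g=\lfloor\log_2(D/f)\rfloor$ and $n\ge g+2$. Any method that finds these splits with probability at least $2/3$, for all such spectra, needs*
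$$k\ge\frac2{3D}\,e^{\Psi(Dg)}.$$

For fixed $D$, $f$ and rate distribution, $O(\log n)$ sites therefore suffice. For equal rates and fixed $f$, as $D$ grows, the two bounds are $e^{O(D\ln D)}\ln n$ and $e^{\Omega(D\ln D)}$. When $D$ is of order $\ln n$, the required length is thus $n^{\Theta(\ln\ln n)}$. By contrast, binary trees with edge lengths in a fixed positive interval need only polynomial length [6].

The proof uses an exact counterpart of Lemma 2. Bounds of this type are due to Wigderson and Yehudayoff [20], and Goaoc et al. [7] give related inclusion-exclusion formulae.

**Lemma 5** *Let $a$ belong to a set $X$ of at most $m$ binary words of the same length, and let $d=\lceil\log_2m\rceil$. There is a function $p$ with $p(a)=1$ that vanishes on $X-\{a\}$, and that is a signed sum of at most $m^d$ products, each of at most $d$ factors $y_u$ or $1-y_u$.*

**Proof** Translate so that $a=0$, and regard words as sets. Let $Y$ be a family of fewer than $\min(m,2^i)$ non-empty sets. By induction on $i$, we construct $p$ with $p(\emptyset)=1$ and $p=0$ on $Y$, using at most $m^i$ products of at most $i$ factors. If $Y$ is empty, take $p=1$.

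If some $u$ belongs to more than half of the sets, multiply $1-y_u$ by the function for the sets that avoid $u$.

Otherwise choose distinct elements $u_1,u_2,\dots$, fewer than $m$ in number, that together meet every set in $Y$. Intersect the sets containing $u_j$ with $\{u_1,\dots,u_{j-1}\}$. There are fewer than $2^{i-1}$ non-empty intersections. Let $p_j$ be the function for these, depending only on coordinates $u_1,\dots,u_{j-1}$, and put
$$p=1-\sum_jy_{u_j}p_j.$$
For a set in $Y$, its first element $u_j$ contributes 1 to the sum and its later elements contribute 0. The number of products is at most $1+(m-1)m^{i-1}\le m^i$. □

**Proof of Theorem 3** (1) Apply Lemma 1 with $\gamma=\varepsilon/W$. Run Step 3 with threshold $f/2$ and the estimates described below. We show by induction that $\mathcal L_j$ is exactly the set of non-zero words $a$ of length $j$ with $q[a]>0$. By (A3) and Lemma 1(i), at most $2D/f$ such words have a 1 in any given position.

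For an extension $a$ of a word in $\mathcal L_{j-1}$, choose $u<j$ with $a_u=1$. Let $X$ consist of all extensions of words in $\mathcal L_{j-1}$ that have a 1 in position $u$, so that $|X|\le m$. With $p$ from Lemma 5,
$$\sum_{y\neq0}q_y\,y_u\,p(y)=q[a].$$
Each product in $y_up$ expands into characters $\chi_\beta$ with $|\beta|\le h$, whose coefficients have absolute sum at most 1. By (6) we obtain $q[a]$ within $W\gamma=\varepsilon$. This decides whether $q[a]=0$ or $q[a]\ge f$.

Treat $a=0\cdots01$ last. Take $u=j$, and let $X$ consist of $a$ and the words already accepted that end in 1. Again $|X|\le m$, and the same argument applies. There are $O(n^2m)$ estimates, each using at most $2^hW$ characters, which gives the time bound.

(2) Choose $o\in S'$ and a set $U\subseteq S'-\{o\}$ of $g$ species. In both spectra, give each singleton in $U$ weight $D/2$. For $\alpha\subseteq U$, give $\alpha\cup\{o\}$ weight $f$ in $q^+$ when $|\alpha|$ is even, and in $q^-$ when $|\alpha|$ is odd. All other splits have weight zero. The splits containing $o$ have total weight $2^{g-1}f\le D/2$. Thus (A2) and (A3) hold, and the two sets of splits differ.

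The difference between the uniform laws on even and on odd subsets of $U$ is a multiple of $(-1)^{|\alpha|}$. At rate $\lambda$, the singleton switches multiply this difference by $e^{-\lambda Dg}$. Replacing the events that involve $o$ one at a time, as in section 2.3, gives
$$d_{TV}(s^+,s^-)\le\frac D2\,\mathbb E[\lambda e^{-\lambda Dg}]=\frac D2\,e^{-\Psi(Dg)}.$$
Now apply (2). □

As in section 2.4, Theorem 3 extends to four colors, with (A3) imposed on every pair and $2n$ in place of $n$ in the bound on $k$ in part (1).

## 4 Conclusion

For i.i.d. sites with a known distribution of rates, and a fixed bound $D$ in (A2), the quantity (7) determines the cost of estimating the whole spectrum up to a constant factor in the exponent. For small fixed error, the cost is never more than $\exp(O(\sqrt n))$. Equal rates attain this order, and gamma rates reduce it to a polynomial.

These are worst-case bounds, and we have not tried to make the constants practical. Three questions are left open here. Theorem 1 does not determine the best dependence on $D$. For fixed $D$ and small $f$, Theorem 3 leaves a gap between a polynomial lower bound and a quasi-polynomial upper bound in $1/f$. Finally, we have not treated rate distributions that must themselves be estimated from the sequences.
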